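# LAWS OF THE ITERATED LOGARITHM FOR SUMS OF EXTREME VALUES FROM AN ARBITRARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The almost sure envelope of the sum of the $l_n$th through $k_n$th largest of $n$ independent, identically distributed observations is found for every distribution. It is assumed only that the two ranks, counted from either end of the sample, change by bounded factors as $n$ doubles. The envelope is the largest value the sum can take when the product of the normalized uniform spacings is at least $e^{-\lambda}$, where $\lambda=\log\log n+O((\log\log n)^{1/2})$. The order of this error cannot be lowered in general. For fixed $l_n$, the exact upper limit is obtained under every centering and every similarly regular norming for which the normed sum tends to zero in probability. The proofs rest on a large deviation estimate that is uniform in the distribution, the sample size, the ranks and the level.

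*AMS subject classifications.* Primary 60F15; secondary 60F10, 62G30.

*Key words and phrases.* Sums of extreme values, trimmed sums, spacings, laws of the iterated logarithm.

## 1. Preliminaries and main results.

Let $X,X_1,X_2,\ldots$ be independent real random variables with a common distribution, and put

$$Q(t)=\sup\{x: P(X\ge x)\ge t\},\qquad 0<t<1.$$

The function $Q$ is nonincreasing and left-continuous, and $Q(t)\ge x$ if and only if $t\le P(X\ge x)$. We may therefore take $X_i=Q(U_i)$, where $U_1,U_2,\ldots$ are independent and uniform on $(0,1)$. Denote the order statistics of $U_1,\ldots,U_n$ by $U_{1,n}<\cdots<U_{n,n}$. For integers $1\le l_n\le k_n\le n$,

$$T_n=\sum_{i=l_n}^{k_n}Q(U_{i,n})$$

is the sum of the $k_n$ largest observations with the $l_n-1$ largest removed.

This paper describes the almost sure behavior of $T_n$ with no assumption on the distribution. Call a positive sequence $\{a_n\}$ *regular* if, for some $K<\infty$, we have $K^{-1}\le a_{n'}/a_n\le K$ whenever $n\le n'\le 2n$. Our condition on the ranks is

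$$\text{(R)}\qquad l_n,\quad k_n,\quad n+1-l_n\quad\text{and}\quad n+1-k_n\quad\text{are regular.}$$

Each rank may, for example, be constant, equal to $n$, or the integer part of a sequence $a_n\ge1$ with $a_n\uparrow$ and $a_n/n\downarrow0$. Thus extreme sums, trimmed sums, single order statistics and full sums are all covered.

We first recall what is known. The limiting distributions of trimmed and extreme sums were characterized for arbitrary $Q$ by Csörgő, Haeusler and Mason (1988, 1991). Laws of the iterated logarithm for extreme sums were proved by Haeusler and Mason (1987) for regularly varying tails, and by Deheuvels, Haeusler and Mason (1990) in the domain of attraction of the Gumbel law. The main tool there is Theorem 3 of Einmahl and Mason (1988). It says that the power-weighted tail empirical process, started at $U_{l,n}$, obeys the law of the iterated logarithm exactly when a series of the form $\sum n^{l-1}a_n^l$ converges. To pass from that theorem to $T_n$, one has to compare $Q$ with a power function.

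The laws of Griffin (1988) and Haeusler (1993) for trimmed sums also require regular tails. For general nonnegative variables, Kesseböhmer and Schindler (2019) give sufficient conditions for a trimmed strong law. A general theory exists for full sums; see Klass (1976), Pruitt (1981) and Einmahl and Li (2005). We know of no such theory for sums of extreme values.

We replace the weighted supremum by a functional of the spacings. A *configuration* is a vector $u$ with $0=u_0<u_1<\cdots<u_n<u_{n+1}=1$. Its *cost* and its *value* are

$$I(u)=-\sum_{i=1}^{n+1}\log\big((n+1)(u_i-u_{i-1})\big),\qquad T(u)=\sum_{i=l_n}^{k_n}Q(u_i).$$

The cost is nonnegative and vanishes only at $\bar u_i=i/(n+1)$. Define the deterministic quantities

$$M_n(\lambda)=\max\{T(u): I(u)\le\lambda\},\qquad J_n(x)=\min\{I(u): T(u)\ge x\},$$

with $\min\emptyset=\infty$. The extrema are attained, because $I$ has compact sublevel sets and $T$ is upper semicontinuous. In particular, $J_n(x)\le\lambda$ if and only if $x\le M_n(\lambda)$.

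Write $L_n=\log\log n$. In the series below, a term of infinite cost is read as zero.

**THEOREM 1.** *Assume* (R). *There is a constant $C$, depending only on the constant $K$ in* (R), *such that the following holds for every distribution of $X$. Let $\{x_n\}$ be any real sequence and $\lambda_j=\min\{J_n(x_n):2^j\le n<2^{j+1}\}$.*

(i) $\sum_j\exp(-\lambda_j+C\lambda_j^{1/2})<\infty$ *implies* $P(T_n\ge x_n\text{ i.o.})=0$.

(ii) $\sum_j\exp(-\lambda_j-C\lambda_j^{1/2})=\infty$ *implies* $P(T_n\ge x_n\text{ i.o.})=1$.

(iii) *Almost surely,*

$$T_n\le M_n(L_n+CL_n^{1/2})\quad\text{for all large }n,\tag{1.1}$$

$$T_n\ge M_n(L_n-CL_n^{1/2})\quad\text{for infinitely many }n.\tag{1.2}$$

Condition (R) is invariant under reflection. Applied to $-X$, part (iii) therefore gives the reversed inequalities with $\inf\{T(u):I(u)\le\lambda\}$ in place of $M_n(\lambda)$. Reflection replaces $Q(t)$ by $Q(t+)$, but this is absorbed by an arbitrarily small increase in $\lambda$.

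There is a gap between (i) and (ii). When a fixed number of extremes is removed, the gap disappears from the computation of upper limits.

**THEOREM 2.** *Assume* (R) *and let $l_n=l$ be fixed. Let $\{c_n\}$ be regular, and let $\{\mu_n\}$ be such that $(T_n-\mu_n)/c_n\to0$ in probability. Put $\lambda_j(\alpha)=\min\{J_n(\mu_n+\alpha c_n):2^j\le n<2^{j+1}\}$. Then, for every distribution of $X$ and with $\inf\emptyset=\infty$,*

$$\limsup_{n\to\infty}\frac{T_n-\mu_n}{c_n}=\inf\Big\{\alpha>0:\sum_j e^{-\lambda_j(\alpha)}<\infty\Big\}\quad a.s.\tag{1.3}$$

The least cost of bringing $u_l$ down to $t\le1/n$ is $l\log(1/(nt))+O(1)$. This is how series of the Einmahl–Mason type enter (1.3). The same formula accounts for Gaussian fluctuations, Poisson fluctuations, several large observations, and combinations of these. Theorem 2 concerns upper limits only. For lower limits of extreme sums we have Theorem 1, with its gap.

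Both theorems depend on the following estimate.

**THEOREM 3.** *There is an absolute constant $C$ such that, for every distribution, all $1\le l_n\le k_n\le n$ and every $x$ with $J=J_n(x)<\infty$,*

$$\exp\big(-J-C(1+J^{1/2})\big)\le P(T_n\ge x)\le\exp\big(-J+C(1+J^{1/2})\big).\tag{1.4}$$

*If $J_n(x)=\infty$, the probability is zero.*

The closest earlier result known to us is that of Hahn and Klass (1997) for full sums. Their bounds, also valid for every distribution, determine the logarithm of a small tail probability within a factor 2. In (1.4) the factor tends to 1, uniformly, as the probability tends to 0.

We give two consequences of Theorem 1 in classical form. The first places no restriction on the size of the ranks and applies to every log-concave density.

**COROLLARY 1.** *Assume* (R). *If $x\mapsto P(X\ge x)$ is continuous and log-concave, then*

$$\limsup_{n\to\infty}\frac{T_n-M_n(0)}{M_n(L_n)-M_n(0)}=1\quad a.s.$$

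The second uses an iterated logarithm version of the condition for asymptotic normality in Csörgő, Haeusler and Mason (1988). Let $Q_n=(Q\wedge Q(\bar u_{l_n}))\vee Q(\bar u_{k_n})$ and $\sigma_n^2=\operatorname{Var}Q_n(U_1)$.

**COROLLARY 2.** *Assume* (R), *$l_n/L_n\to\infty$, $k_n\le n/2$ and $\sigma_n>0$. Suppose that, for $i=l_n$ and for $i=k_n$,*

$$i^{1/2}\left\{Q\Big(\frac{i-2(iL_n)^{1/2}}{n+1}\Big)-Q\Big(\frac{i+2(iL_n)^{1/2}}{n+1}\Big)\right\}=o(n^{1/2}\sigma_n).\tag{1.5}$$

*Then, for either sign,*

$$\limsup_{n\to\infty}\ \pm\frac{T_n-M_n(0)}{(2n\sigma_n^2L_n)^{1/2}}=1\quad a.s.$$

**REMARK.** The square roots in (1.1) and in the upper bound of (1.4) cannot be replaced by terms of smaller order. For example, if $X$ is standard exponential, $l_n=1$ and $k_n=\lfloor L_n^{1/2}\rfloor$, then almost surely $T_n>M_n(L_n+\frac12L_n^{1/2})$ infinitely often.

The functional $I$ is the spacings statistic of Moran (1951). Its continuous analogue, with integrand $x-1-\log x$, describes the limit sets of Deheuvels and Mason (1990) for tail quantile processes when $k_n$ is of order $L_n$. The use of entropy to decouple a few coordinates from a symmetric event, in Lemma 2 below, goes back to Csiszár (1984).

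## 2. Proofs.

Most of the work lies in a maximal inequality, which yields Theorem 1(i) and the upper bound in Theorem 3. We then prove the lower bound in Theorem 3 and finish Theorem 1. Theorem 2 is obtained by applying these results to truncated variables. The corollaries and the Remark come last.

The letter $C$ denotes constants that may change from line to line and never depend on $Q$. Every finite, nonincreasing, left-continuous function on $(0,1)$ is the $Q$ of some distribution. We often write $l,k$ for $l_n,k_n$. Three properties of the cost will be used repeatedly.

First, let $\nu$ be a measure on $(0,1)$ with density $f$ and mass $n+1$, and put $H(\nu)=\int f\log(f/(n+1))$. Its *quantile configuration* is $v_i=\min\{t:\nu(0,t]\ge i\}$. Jensen's inequality on each spacing gives

$$I(v)\le H(\nu).\tag{2.1}$$

The measure $\nu_u$ that spreads unit mass uniformly over each spacing of $u$ has quantile configuration $u$, and $H(\nu_u)=I(u)$.

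Second, for the componentwise minimum of two configurations,

$$I(u\wedge v)\le I(u)+I(v).\tag{2.2}$$

Indeed, the $i$th spacings of $u\wedge v$ and $u\vee v$ lie between those of $u$ and $v$ and have the same sum. Convexity of $-\log$ gives $I(u\wedge v)+I(u\vee v)\le I(u)+I(v)$.

Third, a configuration can be split at an index $j$. Let $u'=(u_i/u_j)_{i<j}$ and $u''=((u_i-u_j)/(1-u_j))_{i>j}$, which are configurations of $j-1$ and $n-j$ points. Let $u^\circ$ be the configuration of $n$ points that has $u^\circ_j=u_j$ and is equally spaced on each side of $u_j$. Directly from the definition,

$$I(u)=I(u^\circ)+I(u')+I(u'').\tag{2.3}$$

Moreover,

$$\begin{aligned}I(u'')-I(u)&=\sum_{i\le j}\log\big((n+1)(u_i-u_{i-1})\big)+(n+1-j)\log\frac{(n+1)(1-u_j)}{n+1-j}\\&\le\sum_{i\le j}\log\big((n+1)u_i\big)+j.\end{aligned}\tag{2.4}$$

**PROOF OF THEOREM 1(i).** Since $T_n\ge x_n$ implies $J_n(T_n)\ge J_n(x_n)$, the assertion follows from the Borel–Cantelli lemma and the next inequality.

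**LEMMA 1.** *Let $\mathcal N\subset[N,2N]$ be a set of integers on which each of the four sequences in* (R) *varies by a factor of at most $K$. Then, with $C=C(K)$ and for all $\lambda\ge0$,*

$$P\big(J_n(T_n)\ge\lambda\text{ for some }n\in\mathcal N\big)\le\exp\big(-\lambda+C(1+\lambda^{1/2})\big).$$

Two standard results are needed.

**FACT 1** [Chernoff (1952); Csiszár (1984)]. Let $V$ be uniform on an interval $E$ on which $Q$ is bounded, and let $\Lambda_E(x)=\sup_{t\ge0}\{tx-\log \mathbb Ee^{tQ(V)}\}$. The mean $\bar Y$ of $m$ independent copies of $Q(V)$ satisfies $P(m\Lambda_E(\bar Y)>y)\le e^{-y}$. If $\Lambda_E(x)<\infty$, there is a law $G$ on $E$ with $\int Q\,dG\ge x$ whose relative entropy with respect to the uniform law is $\Lambda_E(x)$.

**FACT 2** [Massart (1990)]. The Kolmogorov distance $\Delta_m$ between the uniform law and the empirical law of $m$ uniform observations satisfies $P(m\Delta_m^2>y)\le2e^{-2y}$.

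Fact 2 gives $\mathbb E\exp(m\Delta_m^2)\le3$. Since $\Delta_m$ is a reverse submartingale, it follows that

$$P\Big(\sup_{m\ge m_0}\Delta_m^2>\lambda/m_0\Big)\le3e^{-\lambda}.\tag{2.5}$$

**PROOF OF LEMMA 1.** Put $s=\lambda^{1/2}$, which we may assume to be large. From the sample we shall construct a configuration of value at least $T_n$ whose cost exceeds a certain log-likelihood ratio by at most $Cs$.

*Step 1: locating the two boundary ranks.* Let $\delta=e^{-s}/(2N)$. Divide $(0,\delta]$ into the cells $D_j=(2^{-j-1}\delta,2^{-j}\delta]$, $j\ge0$. Divide $(\delta,1)$ into *windows* $(a,a']$ of length $1/(16\lambda)$ on the scale $\log(t/(1-t))$. For a window, write

$$w=a'-a,\qquad a^*=a\wedge(1-a'),\qquad\omega=w\wedge(8w\lambda/N)^{1/2}.$$

Then

$$\omega\le w\le a^*/(8\lambda)\quad\text{and}\quad\omega^2\le a^*/N.\tag{2.6}$$

Let $l^-$ and $l^+$ be the least and greatest values of $l_n$ on $\mathcal N$. We have $U_{l_n,n}\ge U_{l^-,2N}$ and, if $l^+\le N$, also $U_{l_n,n}\le U_{l^+,N}$. Apply Markov's inequality to the number of observations below a given point, and to $U_{l^+,N}$. It shows that, outside an event of probability $2e^{-\lambda}$,

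$$e^{-\lambda}l^-/(2N)\le U_{l_n,n}\le e^{\lambda}l^+/N\quad\text{for all }n\in\mathcal N.$$

The same argument applies to $1-U_{l_n,n}$, $U_{k_n,n}$ and $1-U_{k_n,n}$. Hence there is a deterministic family $\mathcal W$ of at most $C\lambda^2$ windows such that, outside probability $8e^{-\lambda}$, every $U_{l_n,n}$ and $U_{k_n,n}$ with $n\in\mathcal N$ lies in $(0,\delta]$ or in a member of $\mathcal W$.

Suppose that at time $n$ a given window contains the observations $V_1<\cdots<V_m$. Outside probability $4e^{-\lambda}$, we have for all $n\ge N$

$$V_i\ge a+wi/m-\omega,\qquad1\le i\le m.\tag{2.7}$$

This is trivial if $Nw\le8\lambda$, for then $\omega=w$. Otherwise $m\ge Nw/2$ from time $N$ onward, except with probability $e^{-Nw/8}\le e^{-\lambda}$. Then (2.7) follows from (2.5), applied to the successive observations falling in the window.

We discard all these exceptional events for the windows of $\mathcal W$. Their total probability is at most $C\lambda^2e^{-\lambda}$.

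*Step 2: a likelihood ratio.* Select at most two windows from $\mathcal W$. Their endpoints cut $(\delta,1)$ into at most five intervals $E$. Call an interval *inner* if it is neither a selected window nor the last interval. There are at most two inner intervals, and $Q$ is bounded on them.

At time $n\in[N,2N]$, let $m_j$ and $m_E$ be the numbers of observations in $D_j$ and $E$. Let $r=\sum m_j$, and let $\bar Y_E$ be the mean of $Q$ over the observations in $E$. Omitting terms with zero count, put

$$W_n=\sum_jm_j\log\frac{m_j}{n|D_j|}+\sum_Em_E\log\frac{m_E}{n|E|}+\sum_{E\text{ inner}}m_E\Lambda_E(\bar Y_E).$$

By the chain rule for relative entropy, $W_n$ is the sum of

$$W_n^0=\sum_jm_j\log\frac{m_j}{n|D_j|}+(n-r)\log\frac{n-r}{n(1-\delta)}$$

and at most six nonnegative terms. Up to four of these are binomial log-likelihood ratios, obtained by splitting off the intervals $E$ one at a time. The others are the terms $m_E\Lambda_E(\bar Y_E)$. Conditionally on the counts and terms revealed before it, each exceeds $y$ with probability at most $2e^{-y}$, by Chernoff's bound.

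Since $n|D_j|\le2^{-j}e^{-s}$,

$$W_n\ge W_n^0\ge\sum_jm_j(s-1+j\log2).\tag{2.8}$$

Also, each value of the vector $(m_j)$ has probability at most $e^{-W_n^0}$. With $\theta=1-1/s$, we obtain

$$\mathbb Ee^{\theta W_n}\le(2s)^6\sum_{(m_j)}e^{-W_n^0/s}\le(2s)^6\prod_{j\ge0}\big(1-e^{-\theta}2^{-j/s}\big)^{-1}\le e^{Cs}.$$

The variable $W_n/n$ is a supremum of sample means of bounded functions, and hence a reverse submartingale. Cover the integers of $[N,2N]$ by at most $s+1$ ranges $n_0\le n\le(1+1/s)n_0$. On such a range, $W_n\ge y\ge0$ implies $n_0W_n/n\ge\theta y$. Doob's inequality now gives, for $0\le y\le\lambda$,

$$P\Big(\max_{N\le n\le2N}W_n\ge y\Big)\le(s+1)e^{-\theta^2y+Cs}\le e^{-y+Cs}.\tag{2.9}$$

*Step 3: a configuration that dominates the sample.* Suppose that $W_n\le\lambda$, that (2.7) holds, and that each of $U_{l,n}$ and $U_{k,n}$ lies in $(0,\delta]$ or in a selected window. We claim that

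$$J_n(T_n)\le W_n+Cs.\tag{2.10}$$

Define a measure $\nu$ of mass $n+1$ as follows. Spread mass 1 uniformly on $D_0$, and mass $m_j$ uniformly on $D_{j+1}$. Give each interval $E$ mass $m_E$. If $E$ is inner, distribute this mass according to the law $G$ of Fact 1 for $x=\bar Y_E$; otherwise distribute it uniformly. By (2.8), $r\le2s$, so

$$H(\nu)\le W_n+r\log2+s+\log4\le W_n+Cs.$$

Let $v$ be the quantile configuration of $\nu$. For $i\le r$ we have $v_i\le U_{i,n}$, because the mass of each cell was moved to its left.

Now suppose $E$ holds the observations of ranks $p+1,\ldots,p+m$. Then $\nu$ has mass $p+1$ to the left of $E$, so $v_{p+i}$ lies to the left of the $i$th unit of mass in $E$. For an inner interval this gives

$$\sum_{i=1}^mQ(v_{p+i})\ge\int_EQ\,d\nu\ge\sum_{i=1}^mQ(U_{p+i,n}).\tag{2.11}$$

For a window it gives $v_{p+i}\le a+wi/m$.

For each selected window, let $\phi$ be the increasing bijection of $[0,1]$ that equals $t-\omega$ on $[a,a']$ and is linear on $[0,a]$ and on $[a',1]$. Note that $\phi(t)\le t$. Apply these maps to $v$ in succession and call the result $u$. Then $u\le v$, and by (2.7), $u_i\le U_{i,n}$ for every rank $i$ in a selected window.

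The ranks in an inner interval are either all inside $[l,k]$ or all outside it, and the ranks in the last interval exceed $k$. Together with (2.11), this shows that $T(u)\ge T_n$.

It remains to bound the cost. Transporting a measure $\nu$ by $\phi$ changes $H$ by $-\int\log\phi'\,d\nu$. Write $\phi'=1+g$. Then $\int g=0$, and $g$ vanishes on the window. On each of the two complementary intervals $F$ we have $|g|=\omega/|F|$, so (2.6) gives

$$|g|\le1/(8\lambda),\qquad(n+1)g^2|F|\le3.$$

If $H(\nu)\le2\lambda$, Jensen's inequality for $x\log x-x+1$ yields

$$\big|\nu(F)-(n+1)|F|\big|\le C\big\{((n+1)|F|\lambda)^{1/2}+\lambda\big\}.$$

Since $-\log(1+g)\le-g+g^2$, the increase in $H$ is at most

$$\sum_F\Big\{(n+1)g^2|F|+2|g|\,\big|\nu(F)-(n+1)|F|\big|\Big\}\le Cs.$$

For large $s$ this applies to both transports. The final measure has quantile configuration $u$, so (2.1) proves (2.10).

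There are at most $C\lambda^4$ selections of windows. Applying (2.9) to each, with $y=\lambda-Cs$, proves the lemma and Theorem 1(i). □

**PROOF OF THEOREM 3.** The ordered sample is almost surely a configuration, which settles the case $J=\infty$. The upper bound is Lemma 1 with $\mathcal N=\{n\}$ and $K=1$. The lower bound uses the following inequality.

**FACT 3** [Feige (2006)]. If $S$ is a sum of independent nonnegative variables, each of mean at most 1, then $P(S<\mathbb ES+1)\ge1/13$. Consequently, if $S$ is a sum of independent variables with values in an interval of length $D$, then $P(S\ge\mathbb ES-D)\ge1/13$.

Fix a configuration $u$, and put $\lambda=I(u)$ and $s=1+\lambda^{1/2}$. We must show that

$$P(T_n\ge T(u))\ge e^{-\lambda-Cs}.\tag{2.12}$$

*Full sums.* Let $l=1$ and $k=n$. Write $d_i=(n+1)(u_i-u_{i-1})$ and $\psi(x)=x-1-\log x$, so that $\lambda=\sum\psi(d_i)$. We have

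$$\psi(e^y)\ge e^{-1}(y^2\wedge|y|)\quad\text{and}\quad\log d_i\le(2\lambda)^{1/2}.\tag{2.13}$$

An observation in the cell $(u_{i-1},u_i]$ contributes at least $Q(u_i)$ to $T_n$. If $n\le\lceil s\rceil$, require one observation in each of the first $n$ cells. This has probability $n!(n+1)^{-n}e^{-\lambda}/d_{n+1}\ge e^{-\lambda-Cs}$.

Otherwise choose $p\le\lceil s\rceil$ with $\psi(d_p)\le s$, so that $\log d_p\ge-s-1$. Group the indices $p+1,\ldots,n-1$ into strata according to the integer $j$ obtained by rounding $\log d_i$ toward zero. If stratum $j$ has $m_j$ members, (2.13) gives

$$\sum_{j\ne0}|j|m_j\le e\lambda.\tag{2.14}$$

Form a random list of $n$ indices. It consists of $1,\ldots,p$, a second copy of $p$, and $m_j$ independent uniform draws from each stratum $j$. Let $S$ and $Y$ be the sums of $Q(u_i)$ and of $\log d_i$ over this list.

We have $\mathbb ES=T(u)+Q(u_p)-Q(u_n)$, and the random summands of $S$ lie in $[Q(u_n),Q(u_p)]$. Fact 3 therefore gives $P(S\ge T(u))\ge1/13$. Also, by (2.13),

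$$\mathbb EY=-\lambda+\log d_p-\log d_n-\log d_{n+1}\ge-\lambda-Cs.$$

Stratum 0 contributes at most the sum of its values $(\log d_i)^2$ to $\operatorname{Var}Y$, and stratum $j\neq0$ contributes at most $m_j$. Thus $\operatorname{Var}Y\le e\lambda$. By Chebyshev's inequality,

$$\mathbb E\big[e^Y;\,S\ge T(u)\big]\ge e^{-\lambda-Cs}.$$

Consider the samples with one observation in each of the cells $1,\ldots,p-1$, two in cell $p$, and $m_j$ in the cells of stratum $j$. Summing their probabilities gives

$$P(T_n\ge T(u))\ge\frac{n!}{2(n+1)^n}\prod_j\frac{m_j^{m_j}}{m_j!}\ \mathbb E\big[e^Y;\,S\ge T(u)\big].$$

The sequence $m!\,e^m/m^m$ is increasing and at most $(1+m)^2$. Since $m_0\le n$ and $\sum m_j=n-p-1$, the factor before the expectation is at least

$$\tfrac12e^{-p-2}\prod_{j\ne0}(1+m_j)^{-2}.$$

For $a>0$ we have $\log(1+m)\le am+\log^+(1/a)$. Taking $a=|j|/s$ and using (2.14),

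$$\sum_{j\ne0}\log(1+m_j)\le e\lambda/s+2\sum_{1\le j\le s}\log(s/j)\le Cs.$$

This proves (2.12) for full sums.

*General ranks.* Split $u$ at $j$ as in (2.3). The case just proved, applied to the indicator of $(0,u_j]$ and the configuration $u^\circ$, gives

$$P(U_{j,n}\le u_j)\ge\exp\big(-I(u^\circ)-C(1+I(u^\circ)^{1/2})\big).\tag{2.15}$$

Splitting the ordered sample in the same way produces two ordered uniform samples, independent of each other and of $U_{j,n}$. When these are held fixed, $T_n$ is nonincreasing in $U_{j,n}$.

If $k<n$, take $j=k+1$. At the price of the factor (2.15), the problem reduces to a sample of size $k$, the function $t\mapsto Q(u_jt)$ and the configuration $u'$. If $l>1$, split this new problem at $j=l-1$ and keep the right-hand part. What remains is a full sum. By (2.3), the costs in the at most three resulting factors add up to at most $\lambda$. This proves (2.12). □

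**PROOF OF THEOREM 1(ii) AND (iii).** The next lemma takes the place of independence between blocks. The events $B_j$ in it are needed only for Theorem 2. An event is *decreasing* if its indicator is nonincreasing in each $U_i$. Such events are positively correlated [Harris (1960)].

**LEMMA 2.** *For $j$ in a set of positive integers, let $2^j\le n_j<2^{j+1}$, and let $A_j$ and $B_j$ be decreasing events determined by $U_1,\ldots,U_{n_j}$. Suppose that $A_j$ is invariant under permutations of these variables, that $P(A_j)=e^{-y_j}>0$, and that $B_j$ does not depend on the first $2^{j-1}$ variables. Then*

$$\sum_j\frac{P(B_j)e^{-y_j}}{\log^2(2+y_j)}=\infty\quad\text{implies}\quad P(A_j\cap B_j\text{ i.o.})=1.$$

**PROOF.** The law of $(U_1,\ldots,U_{n_j})$ given $A_j$ is exchangeable and has relative entropy $y_j$. By superadditivity, its marginal on $h\le n_j$ coordinates has relative entropy at most $y_j/\lfloor n_j/h\rfloor\le2hy_j/n_j$. For an event $G$ determined by $U_1,\ldots,U_h$, Pinsker's inequality gives

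$$P(G\mid A_j)\ge P(G)-(hy_j/n_j)^{1/2}.\tag{2.16}$$

Suppose the conclusion fails. Then for some $j_0$, the first index $\tau\ge j_0$ at which $A_j\cap B_j$ occurs satisfies $P(\tau=\infty)=2\varepsilon>0$. Let $g_j$ be the least integer $g\ge2$ with $2^{1-g}y_j\le\varepsilon^2$.

The event $G_j=\{\tau>j-g_j\}$ is either certain or determined by the first $h=2^{j+1-g_j}\le2^{j-1}$ variables. Apply Harris's inequality conditionally on these variables, and then (2.16). We get

$$P(A_j\cap B_j\cap G_j)\ge P(B_j)P(A_j\cap G_j)\ge\varepsilon P(B_j)e^{-y_j}.$$

For $j\ge j_0$, the event on the left implies $1\le j-\tau+1\le g_j$. Hence

$$\varepsilon\sum_{j\ge j_0}P(B_j)e^{-y_j}g_j^{-2}\le\sum_{i\ge1}i^{-2}<\infty.$$

Since $g_j=O(\log(2+y_j))$, this is a contradiction. □

For (ii), let $n_j$ attain $\lambda_j$ whenever $\lambda_j$ is finite. Take $A_j=\{T_{n_j}\ge x_{n_j}\}$ and let $B_j$ be the sure event. Theorem 3 gives $y_j\le\lambda_j+C(1+\lambda_j^{1/2})$, so Lemma 2 applies once the constant in (ii) is large enough.

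For (iii), take the constant $C$ to exceed those in Lemma 1 and in (ii) by 2. Since $T_n>M_n(\lambda)$ implies $J_n(T_n)>\lambda$, Lemma 1 bounds the probability that the inequality in (1.1) fails in the $j$th block by $O(j^{-1}\exp(-(\log j)^{1/2}))$. This is summable.

Finally, let $x_n=M_n(L_n-CL_n^{1/2})$. Then $J_n(x_n)\le L_n-CL_n^{1/2}$, so the $j$th term of the series in (ii) is eventually at least $1/j$. This proves (1.2). □

**PROOF OF THEOREM 2.** We shall separate a bounded number of large observations, whose probability is known within constant factors, from a truncated sum. For the truncated sum, the error in Theorem 3 is absorbed by the following approximate concavity.

**LEMMA 3.** *If $0\le Q\le b$ and $0<\varepsilon<1$, then for all $y$,*

$$J_n\big((1-\varepsilon)y+\varepsilon M_n(0)-lb\big)\le(1-\varepsilon)J_n(y).$$

**PROOF.** Let $\Phi(\nu)$ be the supremum of $\int Q\,d\nu'$ over measures $\nu'\le\nu$ of mass $k$. This functional is concave, and the supremum is attained by the leftmost $k$ units of mass. Hence $T(v)\le\Phi(\nu)\le T(v)+lb$ for the quantile configuration $v$ of $\nu$.

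Let $u$ attain $J_n(y)$, and take $\nu=(1-\varepsilon)\nu_u+\varepsilon\nu_{\bar u}$. Then $\Phi(\nu)\ge(1-\varepsilon)y+\varepsilon M_n(0)$. By (2.1) and convexity of $H$, $I(v)\le(1-\varepsilon)J_n(y)$. □

*Step 1: normalization.* By Theorem 3, $P(T_n\ge M_n(\lambda))$ is bounded away from zero for each fixed $\lambda$. By the same theorem for $-X$, so is $P(T_n\le M_n(0))$. Thus $M_n(\lambda)=\mu_n+o(c_n)$ for each fixed $\lambda$. We may therefore take $\mu_n=M_n(0)$ without changing either side of (1.3).

Consider the configuration with $u_i=i/(3ln)$ for $i\le l$ and $u_i=\bar u_{i-1}$ for $i>l$. Its cost is bounded, and its value is $\mu_n+Q(1/(3n))-Q(\bar u_{k_n})$. Hence

$$Q(1/(3n))-Q(k_n/(n+1))=o(c_n).\tag{2.17}$$

The upper limit in (1.3) is almost surely nonnegative, by convergence in probability. So it suffices to prove two statements for $0<\alpha<\beta$:

(a) If $\sum e^{-\lambda_j(\alpha)}<\infty$, then $T_n<\mu_n+\beta c_n$ eventually, almost surely.

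(b) If $\sum e^{-\lambda_j(\beta)}=\infty$, then $T_n\ge\mu_n+\alpha c_n$ infinitely often, almost surely.

We work in a block $N=2^j\le n<2N$ with $j$ large. Let $c$ and $x$ be the minima of $c_n$ and $Q(k_n/(n+1))$ over the block. Replace $Q$ by $(Q-x)^+$, and subtract $(k_n-l+1)x$ from $\mu_n$.

This replacement does not change $J_n(\mu_n+\cdot)$, because (2.2) allows us to restrict attention to configurations $u\le\bar u$. It can only increase $T_n-\mu_n$, and it leaves that difference unchanged on $\{U_{k,n}\le\bar u_k\}$.

Choose $\varepsilon\in(0,1)$ with $\beta-\varepsilon\beta-6\varepsilon\ge\alpha$. Choose $B$ with $\beta c_n\le Bc$ in every block, and an integer $R$ with $\varepsilon\sum_{i=l}^R1/i>B$. Constants may now depend on these parameters, but not on $j$. The multiples of $\varepsilon c/R$ will be called *grid points*. By (2.17), the new $Q$ satisfies

$$0\le Q(1/(2N))\le\varepsilon c/R.\tag{2.18}$$

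A superscript $b$ will indicate that $Q$ is replaced by $Q\wedge b$. If $b$ is a positive grid point, (2.18) shows that $M_n^b(0)=\mu_n$.

*Step 2: separating the large terms.* Let $u$ be a configuration with $T(u)\ge\mu_n+\beta c_n$. We claim that there are an integer $r$, with $r=0$ or $l\le r\le R\wedge k_n$, and positive grid points $b$ and $z_r\le\cdots\le z_l\le Bc$, such that, with $z=\sum_{i=l}^rz_i$,

$$(l\vee r)b\le2\varepsilon c,\qquad Q(u_i)\ge b+z_i\quad(l\le i\le r),\tag{2.19}$$

$$\big(T^b(u)\vee\mu_n\big)+z\ge\mu_n+\beta c_n-2\varepsilon c.\tag{2.20}$$

If some integer $\rho\in[l,R\wedge k]$ has $\rho Q(u_\rho)\le\varepsilon c$, let $b$ be the least positive grid point that is at least $Q(u_\rho)$. If there is no such integer, let $\rho=R\wedge k$ and $b=\varepsilon c/R$. Either way, $\rho b\le2\varepsilon c$.

Put $Z=\sum_{i=l}^\rho(Q(u_i)-b)^+$. In the first case, and also when $\rho=k$, we have $T(u)=T^b(u)+Z$. In the remaining case, the choice of $R$ gives $Z\ge Bc-\varepsilon c$. Now cap each summand of $Z$ at $Bc$, round it down to the grid, and discard the zeros. The resulting numbers $z_i$ satisfy (2.19) and (2.20).

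Call $(r,b,z_l,\ldots,z_r)$ a *plan* for $u$. The number of possible plans is bounded independently of $j$. Given a plan, put $z_i=z_l$ for $i<l$ when $r>0$, and define

$$t_i=P(Q(U_1)\ge b+z_i)\quad(i\le r),\qquad\pi=\prod_{i\le r}(Nt_i),$$

$$\kappa_n=J_n^b(\mu_n+\beta c_n-z-4\varepsilon c).$$

By (2.19) and (2.18), $u_i\le t_i$ and $t_1\le\cdots\le t_r<1/(2N)$. Lemma 3 and the choice of $\varepsilon$ give

$$J_n^b(\mu_n+\alpha c_n-z)\le(1-\varepsilon)\kappa_n.\tag{2.21}$$

*Step 3: proof of* (a). Fix a plan, and let $\kappa$ be the minimum of $\kappa_n$ over those $n$ in the block with $k_n\ge r$. Suppose that for some $n$ in the block, $T_n\ge\mu_n+\beta c_n$ and the ordered sample has this plan.

Then $r$ distinct observations among the first $2N$ are at most $t_1,\ldots,t_r$, respectively. Replacing them by independent copies changes $T_n^b$ by at most $rb\le2\varepsilon c$. By (2.20) and $J_n^b(\mu_n)=0$, the modified sample satisfies $J_n^b(T_n^b)\ge\kappa$.

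For each fixed choice of the $r$ indices, the modified sample is independent of the replaced observations. By a union bound and Lemma 1, the event under consideration has probability at most

$$2^r\pi\exp\big(-\kappa+C(1+\kappa^{1/2})\big)\le C\pi e^{-(1-\varepsilon)\kappa}.\tag{2.22}$$

We may assume $\pi>0$ and $\kappa<\infty$, since otherwise the probability is zero.

Take $n$ attaining $\kappa$, and let $v$ attain the left side of (2.21). Define $\tilde v_i=it_i/r$ for $i\le r$ and $\tilde v_i=\bar u_i$ for $i>r$. The first $r$ spacings of $\tilde v$ are at least $t_i/r$, and the others are at least $1/(n+1)$. Hence $I(\tilde v)\le\log(1/\pi)+C$. Also,

$$T(v\wedge\tilde v)\ge T^b(v)+z\ge\mu_n+\alpha c_n.$$

By (2.2), $\lambda_j(\alpha)\le(1-\varepsilon)\kappa+\log(1/\pi)+C$. Thus (2.22) is at most $Ce^{-\lambda_j(\alpha)}$. Summing over plans and blocks proves (a).

*Step 4: proof of* (b). If $\lambda_j(\beta)<\infty$, let $n=n_j$ and $u$ attain it, and choose a plan for $u$. Split $u$ at $r$, with $u''=u$ if $r=0$. Set

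$$v_i=\frac{n+1-r}{n+1}\,u''_i\quad(i\le n-r),\qquad v_i=\bar u_i\quad(i>n-r),$$

where the points of $u''$ are numbered from 1. Then $I(v)=I(u'')$ and $v_i\le u_{i+r}$ for $i\le n-r$. Therefore $T^b(v)\ge T^b(u)-rb$. From (2.20) and (2.4),

$$\kappa_n\le I(v)\le\lambda_j(\beta)+\log\pi+C.\tag{2.23}$$

Let

$$A_j=\{T_n^b\ge\mu_n+\alpha c_n-z\}\cap\{U_{k,n}\le\bar u_k\}.$$

By (2.21), Theorem 3, (2.15) and Harris's inequality, $P(A_j)=e^{-y_j}$ with

$$y_j\le(1-\varepsilon)\kappa_n+C(1+\kappa_n^{1/2}).$$

Let $B_j$ be the event that, for each $i\le r$, at least $i$ of $U_{N/2+1},\ldots,U_N$ are at most $t_i$. Dividing these variables into $r$ nearly equal groups shows that $P(B_j)\ge\pi/C$. Hence, by (2.23),

$$\frac{P(B_j)e^{-y_j}}{\log^2(2+y_j)}\ge C^{-1}\pi e^{-\kappa_n}\ge C^{-1}e^{-\lambda_j(\beta)}.$$

By Lemma 2, $A_j\cap B_j$ occurs infinitely often almost surely. On this event, $T_n\ge T_n^b+z\ge\mu_n+\alpha c_n$. Since $U_{k,n}\le\bar u_k$ there, the inequality $T_n\ge\mu_n+\alpha c_n$ also holds for the original $Q$. This proves (b) and Theorem 2. □

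**PROOF OF COROLLARY 1.** Use the coordinates $y_i=\log u_i$. The cost is convex in $y$, because

$$-\log(u_i-u_{i-1})=-y_i-\log(1-e^{y_{i-1}-y_i}).$$

The hypothesis makes $y\mapsto Q(e^y)$ concave and strictly decreasing. Therefore $M_n$ is concave and $M_n(L_n)>M_n(0)$. It follows that $(M_n(\lambda)-M_n(0))/(M_n(L_n)-M_n(0))$ lies between 1 and $\lambda/L_n$. Now apply Theorem 1(iii). □

**PROOF OF COROLLARY 2.** Let $\lambda\sim L_n$ and $I(u)\le\lambda$. Jensen's inequality gives $i\psi((n+1)u_i/i)\le\lambda$. Hence, for large $n$ and all $i\ge l/2$,

$$|(n+1)u_i-i|\le\tfrac32(iL_n)^{1/2}.$$

Compare $T(u)+(l-1)Q(\bar u_l)+(n-k)Q(\bar u_k)$ with $\sum_{p=1}^nQ_n(u_p)$ term by term. The $p$th terms can differ only if $u_p$ lies between $u_i$ and $\bar u_i$ for $i=l$ or $i=k$. There are $O((iL_n)^{1/2})$ such indices $p$, and each difference is bounded by the expression in braces in (1.5). The total difference is therefore $o((nL_n)^{1/2}\sigma_n)$.

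Let $D=Q(\bar u_l)-Q(\bar u_k)$. Since $\sigma_n^2\ge lD^2/(2(n+1))$, we have $D=o(\sigma_n(n/L_n)^{1/2})$. After subtracting a constant from $Q_n$, we have $0\le Q_n\le D$. The integral $\int Q_n\,d\nu$ then differs by at most $D$ from the sum of $Q_n$ over the quantile configuration of $\nu$. By (2.1) and the entropy characterization of the Cramér transform,

$$M_n(\lambda)-M_n(0)=(n+1)\sup\{y:\Lambda_n(y)\le\lambda/(n+1)\}+o((nL_n)^{1/2}\sigma_n),$$

where $\Lambda_n$ is the Cramér transform of $Q_n(U_1)-\mathbb EQ_n(U_1)$.

For $y$ of order $\sigma_n(L_n/n)^{1/2}$ we have $yD/\sigma_n^2\to0$, and hence $\Lambda_n(y)\sim y^2/(2\sigma_n^2)$. Thus $M_n(\lambda)-M_n(0)\sim(2n\sigma_n^2L_n)^{1/2}$. The same computation applies to the infimum of $T(u)$, and Theorem 1(iii) gives both assertions. □

**PROOF OF THE REMARK.** Here $Q(t)=\log(1/t)$. Put $\lambda=L_n+\frac12L_n^{1/2}$ and $x=k\log(n+1)+\lambda+k$. By (2.4) with $j=k$, every configuration satisfies

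$$T(u)\le k\log(n+1)+I(u)+k.$$

Hence $M_n(\lambda)\le x$ and $J_n(x)\ge\lambda$.

On the other hand, $T_n=k\log(1/U_{k+1,n})+G$, where $G$ is a gamma variable of shape $k$ independent of $U_{k+1,n}$. Using $\lambda\ge k^2$ and Stirling's formula,

$$\begin{aligned}P(T_n>x)&\ge P\Big(U_{k+1,n}\le\frac1{n+1}\Big)P(G>\lambda+k)\\&\ge\frac{e^{-\lambda-k}\lambda^{k-1}}{C(k+1)!\,(k-1)!}\ge\frac{e^{-\lambda+k}}{Ck^3}.\end{aligned}$$

Since $k\sim\lambda^{1/2}$, this proves the assertion about (1.4). The last expression exceeds $\exp(-L_n+\frac13L_n^{1/2})$ for large $n$. Lemma 2 with $n_j=2^j$ then shows that almost surely $T_n>M_n(\lambda)$ infinitely often. □
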